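# Bundled Nested Instrumental Variables: Generalizability without Homogeneity, Identification Threshold and Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested versions of an instrumental variable (IV) allow the treatment effect among always-compliers to be compared with that among switchers. Disagreement refutes effect homogeneity, but agreement says nothing about people whom neither version moves. We show that a design can close this gap. Versions are formed by randomly bundling nudges from a library of size $N$. Anyone who complies under a bundle is assumed to comply under some sub-bundle of at most $r$ nudges. These sub-bundles are unknown, and their dependence on the bounded potential outcomes is unrestricted.

We prove that agreement among always-complier and switcher effects then extends to everyone the library can reach, with an error that falls geometrically in the number of versions. When no participant may receive more than $k\le N/2$ nudges, the minimax risk for the effect in this population, over all adaptive designs, is
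$$\exp[-\Theta\{(k/N)^r\min(k,\log n)\}]$$
up to constant factors. Asymptotic identification therefore holds if and only if $k\gg N^{r/(r+1)}$. For fixed $p=k/N$ and $k\ge(\log n)^3$, the exact minimax rate is
$$n^{-\omega/2}(\log n)^{-(1-\omega)/2},\qquad \omega=\frac2\pi\arcsin\frac{p^r}{2-p^r}.$$
A finite $r$ is also necessary: a hereditary class of compliance rules permits uniform generalization from a fixed fraction of a large library only if its order is bounded.

## 1 Introduction

### 1.1 Instrumental variables; nested versions; generalizability

A randomized encouragement identifies the average treatment effect among those who respond to it (Imbens and Angrist, 1994). Carrying this effect to other people usually requires a restriction on how effects vary. Examples include homogeneity given covariates (Angrist and Fernández-Val, 2013), absence of certain interactions (Wang and Tchetgen Tchetgen, 2018), and parametric or shape restrictions on marginal treatment effects (Brinch et al., 2017; Mogstad et al., 2018).

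Wang, Zhao, Dukes and Zhang (2024) proposed to examine such restrictions using two versions of an IV. Their nested IV assumption says that a complier under the weaker version also complies under the stronger one. It identifies the always-complier and switcher average treatment effects (ACOATE and SWATE), and they test whether the two coincide. Armendariz and Huber (2026) develop related tests across studies.

A test of this kind can refute generalizability but cannot establish it. Even a continuum of nested versions leaves the effect unrestricted among people whom no version moves. The same limit appears when take-up rates are chosen by design (arXiv:2612.27973). We ask when agreement across versions does imply generalizability, and how far the implication reaches.

### 1.2 A trial with a library of nudges; compliance of bounded order

In their discussion, Wang et al. (2024) suggest obtaining a nested pair by combining two encouragements. We apply this idea to many encouragements at once.

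Consider a screening trial with a library of nudges: a simpler consent form, transport, child care, evening appointments, and reminders sent through various channels. Large libraries are already used in megastudies (Milkman et al., 2021). Cost and burden limit how many nudges one participant can receive.

One person may attend if offered transport together with an evening appointment. Another may attend after any one of twenty reminders. We say that compliance has *order at most $r$* if every successful bundle contains a successful sub-bundle of at most $r$ nudges. For example, this holds if each person faces at most $r$ barriers and each barrier is removed by any one of several nudges. The assumption concerns uptake only. Those who are hardest to move may have the largest effects, or effects of the opposite sign.

### 1.3 Implications of bounded order; related work

Suppose each nudge is offered independently with probability $p$. Theorem 1 shows that, under any nested rule of order at most $r$, a person's probability of noncompliance is a mixture of the functions $(1-p^r)^m$. Intention-to-treat effects thus extend to bounded analytic functions on a domain that does not depend on the library. The regularity needed for extrapolation comes from the design and the compliance rules, with no model for the outcomes.

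The closest causal work concerns vector IVs (Mogstad et al., 2021; Goff, 2024). Goff identifies the effect among all compliers by contrasting the assignments with every instrument on and every instrument off. The first of these is unavailable under our budget. Cortez et al. (2022) extrapolate from partial rollouts when responses are polynomials of low degree. Our rules can have degree $N$ even when $r=1$.

For $r=1$, Theorem 1 is immediate and our problem has two classical relatives. The threshold $\sqrt N$ is that of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). The logarithmic extrapolation range is that of the unseen species problem (Orlitsky et al., 2016). Complex analysis has been used for related mixture functionals by Moitra and Saks (2013) and Polyanskiy et al. (2017).

For $r\ge2$, Theorem 1 is related to the clique-density results of Bollobás (1976) and de Caen (1983). The exponent $r/(r+1)$ also arises, in a different problem, in Ambainis (2007). To our knowledge, Theorem 1 for general $r$, its causal consequences and the minimax results below are new.

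Section 2 presents the framework and the generalization theorem. Section 3 gives a design and an estimator. Section 4 establishes their optimality and the necessity of bounded order. Section 5 discusses limitations. All proofs are in the Supplemental Material.

## 2 Bundled nested instrumental variables framework

### 2.1 Potential outcomes

Let $[N]=\{1,\dots,N\}$ index the nudges. Each bundle $A\subseteq[N]$ defines an IV pair $(0_A,1_A)$, consisting of a control arm and an encouraged arm. The empty bundle is the baseline version of the trial.

A participant has potential treatments $D(0_A),D(1_A)\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[0,1]$. Write
$$\tau=Y(1)-Y(0),\qquad C(A)=D(1_A)-D(0_A).$$
We call $C(\cdot)$ the participant's *compliance rule*. The $n$ participants are independent draws from one population. We suppress baseline covariates, since the results may be applied within covariate strata.

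### 2.2 Identification assumptions

**Assumption 1 (Valid randomized IV).** The assignment $Z_i\in\{0_A,1_A:A\subseteq[N]\}$ depends only on external randomization and the data of earlier participants. We observe $Z_i$, $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$.

**Assumption 2 (Nested IV).** $C(A)\in\{0,1\}$ for all $A$, and $C(A)\le C(B)$ whenever $A\subseteq B$.

**Assumption 3 (Order at most $r$).** If $C(A)=1$, then $C(B)=1$ for some $B\subseteq A$ with $|B|\le r$.

Here $r\ge1$ is an integer. Assumption 2 imposes the partial monotonicity and nested IV assumptions of Wang et al. (2024) along inclusion of bundles. As in their framework, uptake in the control arms need not be ordered across versions. Their exchangeability assumption holds here by randomization.

### 2.3 Principal strata; causal estimands; a representation theorem

Call a participant *reachable* if $C([N])=1$, and denote this event by $\mathcal R$. We assume $P(\mathcal R)>0$. The estimand is
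$$\theta=\mathbb E[\tau\mid\mathcal R].$$
If each person responds to some bundle, then $\theta$ is the population average treatment effect.

Let $U_1,\dots,U_N$ be independent uniform variables on $(0,1)$, drawn independently of the participant. The *version of intensity $p$* uses the bundle $A_p=\{v:U_v\le p\}$. These versions are nested as $p$ increases. Their intention-to-treat effects on the outcome and on uptake are
$$\delta(p)=\mathbb E[\tau C(A_p)],\qquad \eta(p)=\mathbb E[C(A_p)].$$
Thus $\theta=\delta(1)/\eta(1)$. For intensities $p_1<\dots<p_K$, the always-complier effect and the successive switcher effects are
$$\mathrm{ACOATE}=\frac{\delta(p_1)}{\eta(p_1)},\qquad
\mathrm{SWATE}_j=\frac{\delta(p_j)-\delta(p_{j-1})}{\eta(p_j)-\eta(p_{j-1})},\quad j=2,\dots,K.$$
Strata of probability zero are omitted.

**Theorem 1 (Representation).** *Under Assumptions 2 and 3, there is a latent variable $M\in\{0,1,\dots,\infty\}$, on an enlarged probability space, such that $\{M\ge1\}=\mathcal R$ and, for all $p\in(0,1]$,*
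$$P\{C(A_p)=0\mid C,Y(0),Y(1)\}=\mathbb E[(1-p^r)^M\mid C,Y(0),Y(1)].$$
*Here $s^0=1$ and $s^\infty=0$ for $|s|<1$. In particular,*
$$\delta(p)=\mathbb E[\tau\{1-(1-p^r)^M\}],\qquad \eta(p)=\mathbb E[1-(1-p^r)^M].\tag{1}$$

A person's successful bundles may overlap in any pattern. She nevertheless behaves as though she had a random number $M$ of disjoint successful bundles of size exactly $r$.

**Remark 1 (Converse).** Given any joint law of $(M,Y(0),Y(1))$, assign each person $M$ independent, uniformly chosen $r$-subsets of $[N]$. Let her comply when the bundle contains one of them, and let her always comply if $M=\infty$. Then
$$P\{C(A)=0\mid M=m\}=(1-u_{|A|})^m,\qquad u_j=\binom jr\Big/\binom Nr,\quad m<\infty.\tag{2}$$
Since $u_{|A_p|}\to p^r$ in probability as $N\to\infty$, every model of the form (1) arises in the limit.

### 2.4 Generalizing always-complier and switcher effects

Fix $0<p_1<\dots<p_K<1$, and define
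$$s_j=1-p_j^r,\qquad \Pi=\prod_{j=1}^K s_j,\qquad
b_j=(1-s_j^2)\prod_{l\ne j}\frac{s_l(1-s_ls_j)}{s_l-s_j}.$$

**Theorem 2 (Generalization).** *Suppose Assumptions 1–3 hold.*

*(i) If the ACOATE and all the switcher effects equal $\theta^*$, then*
$$|\theta-\theta^*|\le\Pi\cdot\mathbb E[\,|\tau-\theta^*|\mid\mathcal R].$$

*(ii) Whether or not these effects agree, if $\Pi\le1/2$ then*
$$\left|\frac{\sum_jb_j\delta(p_j)}{\sum_jb_j\eta(p_j)}-\theta\right|
\le\frac{\Pi}{1-\Pi-\Pi^2}\,\mathbb E[\,|\tau-\theta|\mid\mathcal R].$$

Within covariate strata, the hypothesis of part (i) is the null hypothesis tested by Wang et al. (2024), imposed on each successive pair of versions. They derive this null from generalizability. Part (i) is a quantitative converse: each further version at which the effects agree multiplies the bound by $1-p_j^r$.

For example, take $r=1$. A single version of intensity $0.5$ gives $\Pi=0.5$. The five intensities $0.30,0.35,\dots,0.50$ give $\Pi\approx0.075$. Neither value depends on $N$.

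## 3 Estimation and inference

The coefficients $b_j$ can be large, so extrapolation error must be balanced against sampling error. We also impose a budget: no participant may be assigned a bundle of more than $k$ nudges.

For $p\in(0,1)$, let
$$\rho=\frac{p^r}{2-p^r},\qquad \psi=\arcsin\rho,\qquad \varphi=\frac\pi2-\psi,\qquad \omega=\frac{2\psi}{\pi}.\tag{3}$$
For a tuning parameter $\lambda\ge0$, define
$$\kappa(\zeta)=-\frac{2\psi}{\pi}\,
\frac{e^{i\lambda(\zeta-i\varphi)}(\zeta-i\pi/2)}{(\zeta-i\varphi)\{\zeta-i(\pi-\varphi)\}^2}.$$
For real $x$, put
$$h(x)=\frac{\varphi}{\pi(x^2+\varphi^2)},\qquad
w(x)=\frac{\operatorname{Re}\kappa(x)}{h(x)},\qquad
\tilde p(x)=\left(\frac{2\rho}{\rho+\cosh x}\right)^{1/r}\le p.$$

**Step I.** For each participant, draw $\xi_i$ from the Cauchy density $h$. Draw a bundle $A_i$ of intensity $\tilde p(\xi_i)$ and a fair coin $Z_i'\in\{0,1\}$.

**Step II.** If $|A_i|\le k$, assign arm $Z_i'$ of bundle $A_i$. Otherwise use the empty bundle. Set
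$$W_i=2(2Z_i'-1)\,w(\xi_i)\,\mathbf 1\{|A_i|\le k\}.$$

**Step III.** Compute
$$\hat\delta=\frac1n\sum_iW_i(Y_i-\tfrac12),\qquad \hat\eta=\frac1n\sum_iW_i(D_i-\tfrac12).$$
Let $\hat\theta$ be $\hat\delta/\hat\eta$ truncated to $[-1,1]$, with $\hat\theta=0$ if $\hat\eta\le0$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\beta=P\{\mathrm{Bin}(N,p)>k\}$. For a universal constant $c_0$, both $\mathbb E|\hat\delta-\delta(1)|$ and $\mathbb E|\hat\eta-\eta(1)|$ are at most*
$$\mathcal E=\min\{3,\;c_0\psi^{-3/2}\lambda^{-1/2}\}\,e^{-\lambda\psi}
+\frac{2\psi}{\varphi}\,e^{\lambda\varphi}(n^{-1/2}+\beta).\tag{4}$$
*Moreover, $\mathbb E|\hat\theta-\theta|\le4\mathcal E/\eta(1)$.*

Because $\eta(1)=P(\mathcal R)$, the trial also estimates the share of the population to which its conclusion applies.

**Remark 2 (Confidence intervals).** The summands in Step III are bounded by $(2\psi/\varphi)e^{\lambda\varphi}$. In (4), replace the minimum by $3$ and $n^{-1/2}$ by $\{2\log(4/\alpha)/n\}^{1/2}$. By Hoeffding's inequality, the result is a half-width for simultaneous $1-\alpha$ intervals for $\delta(1)$ and $\eta(1)$, valid for every $n$.

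**Remark 3 (Sensitivity).** Suppose a fraction $\epsilon$ of people violate Assumption 2 or 3. Their contribution to the mean of either estimator is at most $\epsilon\sup|w|$ in absolute value. Theorem 3 therefore holds with $\beta+\epsilon$ in place of $\beta$, when $\mathcal R$ is restricted to the remaining people.

## 4 Limits of generalizability

### 4.1 Minimax risk; identification threshold

Let $\mathcal P_{N,r}$ contain all populations that satisfy Assumptions 2 and 3 and have $P(\mathcal R)\ge1/2$. Define
$$R(n,k,N)=\inf_{\text{design},\,\hat\theta}\ \sup_{P\in\mathcal P_{N,r}}\mathbb E_P|\hat\theta-\theta|.$$
The infimum covers all estimators and all designs that satisfy Assumption 1 and use bundles of size at most $k$. Designs may choose specific nudges adaptively.

**Theorem 4 (Minimax risk).** *Let $r\le k<N$.*

*(i) If $k\le N/2$ and $\Lambda=(k/N)^r\min(k,\log n)$, then*
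$$\frac1{57}\exp\left(-\frac52\Lambda\right)\le R(n,k,N)\le40\exp\left(-\frac{\Lambda}{2^{r+3}\pi}\right).$$

*(ii) Define $\rho$ and $\omega$ by (3) with $p=k/N$. For all $n$,*
$$R(n,k,N)\ge\frac1{57}\,n^{-\omega/2}(1+\rho\log n)^{-(1-\omega)/2}.$$
*If $k\ge(\log n)^3$ and $k/N$ lies in a fixed compact subset of $(0,1)$, the reverse inequality also holds, with a constant depending only on $r$ and that subset.*

*The design of Section 3 attains both upper bounds. The lower bounds hold even if outcomes are binary, noncompliance is one-sided, everyone is reachable, and at least half of the population complies under every bundle.*

For fixed $r$ and $k\le N/2$, part (i) shows that uniformly consistent generalization is possible exactly when
$$N=o\{k\,\min(k,\log n)^{1/r}\}.$$
Part (ii) gives the exact order of the risk, including its logarithmic factor. Adaptive choice of nudges cannot improve that order.

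To separate identification from sampling error, call two populations *$k$-equivalent* if they give the same law of $(D,Y)$ in both arms of every bundle of size at most $k$. Let $\mathcal W(k,N)$ be the supremum of $|\theta-\theta'|$ over $k$-equivalent pairs in $\mathcal P_{N,r}$. This is the worst-case width of the identified set.

**Corollary 1 (Identification threshold).** *For $r\le k\le N/2$,*
$$\frac1{15}\exp\left(-\frac{5k^{r+1}}{2N^r}\right)\le\mathcal W(k,N)\le80\exp\left(-\frac{k^{r+1}}{2^{r+3}\pi N^r}\right).$$
*Hence, for fixed $r$, $\mathcal W(k,N)\to0$ if and only if $k/N^{r/(r+1)}\to\infty$.*

A vanishing fraction of the library is therefore enough to identify the effect asymptotically among everyone whom the whole library would move.

### 4.2 Necessity of bounded order

Could a weaker restriction on compliance rules replace Assumption 3? Let $\mathcal C=(\mathcal C_N)_{N\ge1}$ be a class of rules satisfying Assumption 2 and containing a reachable rule.

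Call $\mathcal C$ *hereditary* if it is closed under deleting nudges, relabeling them, and adding ineffective ones. Formally, for $C\in\mathcal C_N$, $B\subseteq[N]$ and an injection $\iota:B\to[N']$, the rule $A\mapsto C(\iota^{-1}(A))$ must belong to $\mathcal C_{N'}$. Define $R_{\mathcal C}$ like $R$, with membership in $\mathcal C_N$ replacing Assumption 3.

**Theorem 5 (Dichotomy).** *Let $\mathcal C$ be hereditary and fix $p\in(0,1)$.*

*(i) If all rules in $\mathcal C$ have order at most some finite $r$, then*
$$\limsup_{N\to\infty}R_{\mathcal C}(n,\lfloor pN\rfloor,N)\le40n^{-c}$$
*for a constant $c=c(p,r)>0$.*

*(ii) Otherwise, $\liminf_{N\to\infty}R_{\mathcal C}(n,\lfloor pN\rfloor,N)\ge1/2$ for every $n$.*

The class of all nested rules falls under part (ii). The nested IV assumption alone is thus insufficient, even if a participant may receive 99% of the library.

## 5 Discussion

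With randomized bundles and compliance of bounded order, comparisons of always-compliers and switchers carry information about people who did not comply in the trial. We have determined how this information depends on the sample size, the budget and the order.

The results have several limitations. They concern a prospective design, and do not apply retrospectively to the two consent procedures analyzed by Wang et al. (2024). The exclusion restriction must hold for every bundle. An upper bound on $r$ must be supplied; a conservative bound preserves validity but slows the rate. No conclusion is drawn about people whom the whole library cannot move.

Finally, the worst-case rates are slow. For $r=1$, the exponent $\omega/2$ is about $0.11$ when $k/N=0.5$ and about $0.31$ when $k/N=0.9$. By Theorem 4, faster uniform rates require further assumptions.

---

# Supplemental Material: Proofs

## S1 Proof of Theorem 1

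Let $H$ be a family of subsets of a finite set $V$, each of size at most $r$. Let $A$ include each element of $V$ independently with probability $p$. Define
$$Q_H(p)=P(A\text{ contains no member of }H),\qquad q_H(s)=Q_H\{(1-s)^{1/r}\}.$$
We claim that $q_H$ is given on $[0,1)$ by a power series with nonnegative coefficients.

We use induction on $|V|$. If $H$ is empty, then $q_H=1$. If $\varnothing\in H$, then $q_H=0$. These two cases cover $V=\varnothing$.

Otherwise, the Margulis–Russo formula (Russo, 1981) gives
$$-Q_H'(p)=\sum_{v\in V}P(E_v).$$
Here $E_v$ is the event that $A\setminus\{v\}$ contains no member of $H$ while $A\cup\{v\}$ contains one.

Fix a total order $\prec$ on $H$. We partition $E_v$ by the first member $e$ contained in $A\cup\{v\}$, a device familiar from Karp et al. (1989). Necessarily $v\in e$. The part indexed by $e$ is described exactly by three conditions:

1. $e\setminus\{v\}\subseteq A$;
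2. no $e'\in H$ with $v\notin e'$ is contained in $A$;
3. no $e'\prec e$ is contained in $A\cup\{v\}$.

Given the first condition, the other two say that $A\setminus e$ contains no member of
$$H_{e,v}=\{e'\setminus e:\ e'\in H,\ \text{and }v\notin e'\text{ or }e'\prec e\}.$$
This is a family of sets of size at most $r$ on the smaller ground set $V\setminus e$. Since $A\cap e$ and $A\setminus e$ are independent,
$$-Q_H'(p)=\sum_{e\in H}\sum_{v\in e}p^{|e|-1}Q_{H_{e,v}}(p).$$
Substituting $p=(1-s)^{1/r}$, for which $dp/ds=-p^{1-r}/r$, gives
$$q_H'(s)=\frac1r\sum_{e\in H}\sum_{v\in e}(1-s)^{-(r-|e|)/r}\,q_{H_{e,v}}(s).$$

Because $|e|\le r$, each power of $1-s$ here has nonnegative Taylor coefficients. So does each $q_{H_{e,v}}$, by induction. Integrating from $q_H(0)=Q_H(1)=0$ proves the claim. Write $q_H(s)=\sum_{m\ge1}a_m(H)s^m$. Monotone convergence gives $\sum_ma_m(H)=Q_H(0)=1$.

Now let $H$ be a participant's family of minimal successful bundles. By Assumptions 2 and 3, its members have size at most $r$, and $C(A)=1$ exactly when $A$ contains one of them. Set $M=0$ if $H$ is empty and $M=\infty$ if $H=\{\varnothing\}$. Otherwise, conditionally on all her potential variables, draw $M=m$ with probability $a_m(H)$. This variable has the stated properties. ∎

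## S2 Proof of Theorem 2

Let
$$B(s)=\prod_{j=1}^K\frac{s_j-s}{1-s_js}.$$
Then $|B|=1$ on the unit circle and $B(0)=\Pi$.

**Part (i).** Put
$$\Delta=\theta-\theta^*,\qquad \sigma=\mathbb E[|\tau-\theta^*|\mid\mathcal R],\qquad g(s)=\mathbb E[(\tau-\theta^*)s^M\mid\mathcal R].$$
We may assume $\sigma>0$. Since $M\ge1$ on $\mathcal R$, the function $g$ is analytic on the open unit disc and satisfies $|g(s)|\le\sigma|s|$.

The hypothesis gives $\delta(p_j)=\theta^*\eta(p_j)$ for every $j$. By (1), $g(s_j)=\Delta$. In particular, $|\Delta|<\sigma$. Hence
$$G(s)=\frac{\sigma\{g(s)-\Delta\}}{\sigma^2-\Delta g(s)}$$
is analytic on the disc, is bounded by one, and vanishes at each $s_j$. The maximum principle applied to $G/B$ gives $|G(0)|\le\Pi$. Since $G(0)=-\Delta/\sigma$, the result follows.

**Part (ii).** For integers $m\ge0$, define
$$I_m=\frac{\Pi}{2\pi i}\oint_{|s|=1}\frac{s^m}{sB(s)}\,ds,$$
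and set $I_\infty=0$. Then $|I_m|\le\Pi$. Since $1/B=\overline B$ on the circle, $I_0=\Pi^2$.

Direct differentiation shows that $b_j=-\Pi/\{s_jB'(s_j)\}$. The residue theorem therefore gives
$$I_m=\mathbf 1\{m=0\}-\sum_jb_js_j^m.$$
It follows that
$$\sum_jb_j(1-s_j^m)=1-\Pi^2+I_m,\qquad 1\le m\le\infty.$$
By (1) and $\mathbb E[\tau-\theta\mid\mathcal R]=0$,
$$\frac{\sum_jb_j\delta(p_j)}{\sum_jb_j\eta(p_j)}-\theta
=\frac{\mathbb E[(\tau-\theta)I_M\mid\mathcal R]}{1-\Pi^2+\mathbb E[I_M\mid\mathcal R]}.$$
The bound $|I_M|\le\Pi$ completes the proof. ∎

## S3 Proof of Theorem 3

Let
$$s(\zeta)=\frac{\cosh\zeta-\rho}{\cosh\zeta+\rho}.$$
For real $x$ we have $s(x)=1-\tilde p(x)^r$. Also $s(i\varphi)=0$, because $\cos\varphi=\rho$.

**Lemma S1.** *For every $m\in\{0,1,\dots,\infty\}$,*
$$\left|\int_{\mathbb R}\kappa(x)\{1-s(x)^m\}\,dx-\mathbf 1\{m\ge1\}\right|
\le\min\{3,c_0\psi^{-3/2}\lambda^{-1/2}\}\,e^{-\lambda\psi}.$$

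*Proof.* The case $m=0$ is trivial. Otherwise let $G=1-s^m$, with $G\equiv1$ if $m=\infty$.

On the strip $0\le\operatorname{Im}\zeta\le\pi/2$ we have $\operatorname{Re}\cosh\zeta\ge0$. Thus $G$ is analytic on a neighborhood of the strip, $|G|\le2$ on the strip, and $G(i\varphi)=1$.

The only pole of $\kappa$ in the strip is $i\varphi$, with residue $1/(2\pi i)$. Moreover, $\kappa(\zeta)=O(|\zeta|^{-2})$ at infinity in the strip. Shifting the contour to the upper edge gives
$$\int_{\mathbb R}\kappa G\,dx-1=-e^{-\lambda\psi}\int_{\mathbb R}a(x)e^{i\lambda x}G(x+i\pi/2)\,dx,\tag{S1}$$
where
$$a(x)=\frac{2\psi}{\pi}\frac{x}{(x+i\psi)(x-i\psi)^2}.$$
Since $\int|a|=4/\pi$, the right side of (S1) has modulus at most $3e^{-\lambda\psi}$.

For the second bound we may assume $\lambda\ge1$, by enlarging $c_0$. On the upper edge,
$$s(x+i\pi/2)=-e^{-i\chi(x)},\qquad \chi(x)=2\arctan(\rho^{-1}\sinh x).$$
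It suffices to bound $\int ae^{i\Phi}$ uniformly over the phases $\Phi(x)=\lambda x-\ell\chi(x)$, for $\ell=0,1,2,\dots$. The negative half-line contributes the complex conjugate of the positive half-line, so consider $x>0$. There $\chi'>0$, and $\rho\le1$ gives
$$\frac{\chi''(x)}{\chi'(x)}=\tanh x-\frac{2\sinh x\cosh x}{\rho^2+\sinh^2x}\le-\tanh x.$$

We use van der Corput's lemma (Stein, 1993, Chapter VIII). On any interval, $|\int e^{i\Phi}|\lesssim\mu^{-1/2}$ if $\Phi''\ge\mu$. Likewise, $|\int e^{i\Phi}|\lesssim\mu^{-1}$ if $\Phi'$ is monotone and at least $\mu$. The implied constants are universal.

Since $\chi'$ is decreasing, any interval $[y,y']\subset(0,\infty)$ splits into at most two subintervals:

- Where $\ell\chi'\ge\lambda/2$, we have $\Phi''\ge(\lambda/2)\tanh y$.
- Where $\ell\chi'<\lambda/2$, the derivative $\Phi'$ is monotone and at least $\lambda/2$.

Therefore
$$\left|\int_y^{y'}e^{i\Phi}\,dx\right|\lesssim(\lambda\tanh y)^{-1/2}.$$

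Finally, $a(0)=0$ and $|a'(y)|\lesssim\psi(y^2+\psi^2)^{-3/2}$. Writing $a(x)=\int_0^xa'(y)\,dy$ and applying Fubini's theorem gives
$$\left|\int_0^{y'}ae^{i\Phi}\,dx\right|
\lesssim\lambda^{-1/2}\int_0^\infty\frac{|a'(y)|}{\sqrt{\tanh y}}\,dy
\lesssim\psi^{-3/2}\lambda^{-1/2}.$$
Letting $y'\to\infty$ proves the lemma. ∎

We now prove the theorem. For real $x$, both $|x-i\pi/2|$ and $|x-i\varphi|$ are at most $|x-i(\pi-\varphi)|$. Hence
$$|w(x)|\le\bar w:=(2\psi/\varphi)e^{\lambda\varphi}.$$
Each summand of $\hat\delta$ is bounded by $\bar w$, so the standard deviation of $\hat\delta$ is at most $\bar w/\sqrt n$.

By Assumption 1,
$$\mathbb E\hat\delta=\mathbb E[w(\xi)\,\tau\,C(A)\,\mathbf 1\{|A|\le k\}].$$
Removing the indicator changes this by at most $\bar w\beta$, because $\tilde p(\xi)\le p$. By (1), the expectation without the indicator is
$$\mathbb E\left[\tau\operatorname{Re}\int\kappa(x)\{1-s(x)^M\}\,dx\right].$$
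Lemma S1 bounds its distance from $\mathbb E[\tau\mathbf 1\{M\ge1\}]=\delta(1)$. This proves (4) for $\hat\delta$. Replacing $\tau$ by $1$ proves it for $\hat\eta$.

If $\hat\eta>0$, then $|\hat\theta-\theta|\le2$ gives
$$\begin{aligned}
\eta(1)|\hat\theta-\theta|&\le|\hat\delta-\theta\hat\eta|+2|\hat\eta-\eta(1)|\\
&\le|\hat\delta-\delta(1)|+3|\hat\eta-\eta(1)|.
\end{aligned}$$
If $\hat\eta\le0$, the left side is at most $\eta(1)\le|\hat\eta-\eta(1)|$, so the final bound still holds. Taking expectations finishes the proof. ∎

## S4 Proofs of Theorem 4 and Corollary 1

### S4.1 Upper bounds

Run the design of Section 3 with $p=(1-\gamma)k/N$, where $0<\gamma<1$. Denote its exponent in (3) by $\omega'$. Chernoff's bound gives
$$\beta\le\exp[k\{\gamma+\log(1-\gamma)\}]\le e^{-k\gamma^2/2}.$$

For part (i), take
$$\gamma=\tfrac12,\qquad \varepsilon=\max(n^{-1/2},e^{-k/8}),\qquad \lambda=\tfrac2\pi\log(1/\varepsilon).$$
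Here $p\le1/4$, so $2\psi/\varphi\le1$. Also $e^{-\lambda\psi}=\varepsilon e^{\lambda\varphi}=\varepsilon^{\omega'}$. Thus $\mathcal E\le5\varepsilon^{\omega'}$ and $R\le40\varepsilon^{\omega'}$. The result follows from
$$\omega'\ge\frac{(k/N)^r}{2^r\pi},\qquad \log(1/\varepsilon)\ge\frac{\min(k,\log n)}8.$$

For part (ii), we may assume $n$ is large, since $R\le1$. Take
$$\gamma=\sqrt{(\log n)/k}\le1/\log n,\qquad \lambda=\pi^{-1}\log(n/\log n).$$
Then $\beta\le n^{-1/2}$, and both $\psi$ and $\varphi$ are bounded away from zero. Both terms of (4) are
$$O\{(\log n)^{-1/2}(n/\log n)^{-\omega'/2}\}.$$
The exponent in (3) is Lipschitz on compact subsets of $(0,1)$, so $\omega-\omega'=O(1/\log n)$. Replacing $\omega'$ by $\omega$ therefore changes the bound by a constant factor.

### S4.2 A two-population construction

Recall $u_j$ from (2), and note that $u_j\le(j/N)^r$.

**Lemma S2.** *Let $F(s)=\sum_{m\ge0}f_ms^m$ have real coefficients, be analytic on the open unit disc, and be continuous on its closure. Suppose that $|F|\le1$, that $F(1)=0$, and that $t\mapsto F(e^{it})$ is $L$-Lipschitz. Put $V=\sqrt{\pi L}$. If*
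$$|F(1-u_j)|\le\frac{V}{2\sqrt n}\quad\text{for all }j\le k,$$
*then $R(n,k,N)\ge|F(0)|/(8V)$. If all these values are zero, then also $\mathcal W(k,N)\ge|F(0)|/(2V)$.*

*Proof.* Carlson's (1934) inequality states that
$$\Big(\sum_{m\ge1}|f_m|\Big)^4\le\pi^2\sum_{m\ge1}f_m^2\sum_{m\ge1}m^2f_m^2.$$
By Parseval's identity, the two sums on the right are at most $1$ and $L^2$. Thus $\sum_{m\ge1}|f_m|\le V$.

Define populations $P_+$ and $P_-$ as follows.

- Let $M=m$ with probability $|f_m|/(2V)$ for $1\le m<\infty$. Put the remaining mass, which is at least $1/2$, on $M=\infty$.
- Generate $C$ as in Remark 1. Set $D(0_A)=0$ and $D(1_A)=C(A)$.
- Given $M$, draw binary potential outcomes independently of $C$. Let $Y(0)$ have mean $1/2$. Under $P_\pm$, let $Y(1)$ have mean $\{1\mp\operatorname{sgn}(f_M)\}/2$ if $M<\infty$, and mean $1/2$ otherwise.

Both populations belong to $\mathcal P_{N,r}$ and have the additional properties listed in Theorem 4.

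Since $F(1)=0$, we have $\sum_{m\ge1}f_m(1-s^m)=-F(s)$. By (2),
$$\mathbb E_\pm[\tau C(A)]=\pm d_A,\qquad d_A=\frac{F(1-u_{|A|})}{4V}.$$
Taking $A=[N]$ gives $\theta_\pm=\pm F(0)/(4V)$.

The two populations agree in every control arm. In arm $1_A$, they agree on the cells with $D=0$. The cells $(D,Y)=(1,1)$ and $(1,0)$ have probabilities
$$\tfrac12\mathbb E[C(A)]\pm d_A\qquad\text{and}\qquad\tfrac12\mathbb E[C(A)]\mp d_A.$$
Each is at least $1/4$, because of the mass at $M=\infty$. If $d_A=0$ for all $|A|\le k$, the populations are $k$-equivalent. This proves the claim about $\mathcal W$.

In general, the Kullback–Leibler divergence in any permitted arm is at most the chi-squared divergence, which is at most $32d_A^2\le1/(2n)$. By the chain rule, the divergence for the whole trial is at most $1/2$ under any adaptive design. Pinsker's inequality bounds the total variation distance $\mathrm{TV}$ by $1/2$. Le Cam's two-point bound then gives
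$$\max_\pm\mathbb E_\pm|\hat\theta-\theta_\pm|\ge|\theta_+|(1-\mathrm{TV})\ge\frac{|F(0)|}{8V}.\qquad∎$$

### S4.3 The lower bound in part (ii)

Use (3) with $p=k/N$, and put
$$L=1+\rho\log n,\qquad \lambda=\pi^{-1}\log(n/L)\ge0.$$

The map $\cosh$ sends the strip $|\operatorname{Im}\zeta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $\zeta$ with $-\zeta$. Hence $T(\cosh\zeta)=\cos(\lambda\zeta)$ defines an analytic function $T$ on that slit plane, real on $(-1,\infty)$.

The closed right half-plane corresponds to $|\operatorname{Im}\zeta|\le\pi/2$, so $|T|\le\cosh(\lambda\pi/2)$ there. On $[1,\infty)$ we have $|T|\le1$. Define
$$F(s)=\left(\frac{1-s}2\right)^2\frac{T\{\rho(1+s)/(1-s)\}}{\cosh(\lambda\pi/2)},\qquad F(1)=0.$$
This function has real coefficients, is analytic on the disc, is continuous on its closure, and satisfies $|F|\le1$.

For $s=e^{it}\ne1$, the value of $T$ in this formula is $\cos\{\lambda(x+i\pi/2)\}$, where $\sinh x=\rho\cot(t/2)$. Its derivative in $x$ has modulus at most $\lambda\cosh(\lambda\pi/2)$, and
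$$\left|\frac{dx}{dt}\right|\le\frac{\rho}{2\sin^2(t/2)}.$$
The factor $\{(1-s)/2\}^2$ has modulus $\sin^2(t/2)$, and its derivative in $t$ has modulus at most one. Thus $F(e^{it})$ is Lipschitz with constant $1+\lambda\rho/2\le L$.

For $j<r$ we have $F(1-u_j)=F(1)=0$. For $r\le j\le k$, the argument of $T$ at $s=1-u_j$ is $\rho(2-u_j)/u_j\ge1$. Hence
$$|F(1-u_j)|\le\tfrac12e^{-\lambda\pi/2}=\tfrac12\sqrt{L/n}.$$
Finally,
$$F(0)=\frac{\cosh(\lambda\varphi)}{4\cosh(\lambda\pi/2)}\ge\tfrac14e^{-\lambda\psi}=\tfrac14(n/L)^{-\omega/2}.$$
Lemma S2 and $32\sqrt\pi<57$ give the stated bound.

### S4.4 The lower bound in part (i), and Corollary 1

We have $\omega\le\rho\le(k/N)^r$ and $1+\rho\log n\le n^\rho$. The bound just proved therefore implies
$$R\ge\tfrac1{57}\exp\{-(k/N)^r\log n\}.\tag{S2}$$

For a bound that does not depend on $n$, we use a Blaschke product, in the spirit of Newman (1976). Put $v_j=1-u_j$ and
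$$F(s)=\left(\frac{1-s}2\right)^2\prod_{j=r}^k\frac{v_j-s}{1-v_js}.$$
Then $|F|\le1$ on the closed disc, and $F(1-u_j)=0$ for all $j\le k$.

On the unit circle, the $j$th factor of the product has modulus one. Its derivative has modulus $(1-v_j^2)/|1-v_js|^2$. Moreover,
$$|1-v_js|^2=(1-v_j)^2+v_j|1-s|^2\ge\tfrac14(1+v_j)^2|1-s|^2.$$
After multiplication by $|1-s|^2/4$, the derivative of that factor is thus at most $(1-v_j)/(1+v_j)\le u_j$ in modulus. So $F(e^{it})$ is Lipschitz with constant $L=1+\Sigma$, where
$$\Sigma=\sum_{j=r}^ku_j\le k(k/N)^r.$$

Since $u_j\le1/2$, we have $F(0)=\frac14\prod_j(1-u_j)\ge\frac14e^{-2\Sigma}$. Also $L^{-1/2}\ge e^{-\Sigma/2}$. Lemma S2 gives
$$R\ge\frac{e^{-5\Sigma/2}}{32\sqrt\pi},\qquad \mathcal W\ge\frac{e^{-5\Sigma/2}}{8\sqrt\pi}.$$
The first bound and (S2) complete the proof of Theorem 4. The second gives the lower bound in Corollary 1.

Two $k$-equivalent populations give the same law of the data under every permitted design. The triangle inequality therefore gives $\mathcal W(k,N)\le2R(n,k,N)$ for every $n$. Taking $n\ge e^k$ in Theorem 4(i) proves the upper bound in Corollary 1. ∎

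## S5 Proof of Theorem 5

For part (i), a larger budget cannot increase the minimax risk, so we may assume $p\le1/2$. Theorem 4(i) then gives the claim with $c=p^r/(2^{r+3}\pi)$.

For part (ii), the class contains rules with minimal successful bundles of arbitrarily large size $\ell$. Restrict such a rule to that bundle. By heredity, for every $N\ge\ell$ and every $\ell$-subset $e\subseteq[N]$, the rule $C(A)=\mathbf 1\{e\subseteq A\}$ belongs to $\mathcal C_N$.

Draw $e$ uniformly for each participant. Set $D(0_A)=0$, $D(1_A)=C(A)$ and $Y(0)=1/2$. Let $Y(1)=1$ in one population and $Y(1)=0$ in the other. Everyone is reachable, and $\theta=\pm1/2$.

A bundle of size at most $pN$ contains $e$ with probability at most $p^\ell$. Under any design, the two trials can be coupled to agree until some participant is treated. Their total variation distance is therefore at most $np^\ell$. Le Cam's bound gives
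$$R_{\mathcal C}(n,\lfloor pN\rfloor,N)\ge\tfrac12(1-np^\ell)\qquad\text{for all }N\ge\ell.$$
Let $N\to\infty$ and then $\ell\to\infty$. ∎
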